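# How many neighbour counts can be treated as independent in record linkage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linkage errors can be estimated without clerical reviews by fitting a mixture to the number of neighbours of each record. These counts are dependent. Dasylva, Goussanou, Ajavon and Abousaleh showed that a sample of $m$ counts from $N$ individuals can be treated as independent with an error of order $m^2/N$, which restricts the sample to $o(\sqrt N)$ records. We determine how far this restriction can be relaxed in their setting: two complete registers, a proper linkage problem with a fixed finite mixture, and neighbourhoods that overlap with probability $O(1/N)$. The error in total variation is at most a constant times
$$\frac mN\left(\frac{\log m}{\log\log m}\right)^{3/2}.$$
For large $m$, this order, capped at one, is attained in every such problem whose neighbourhoods come from a blocking key. In those problems the counts are asymptotically independent if and only if $m=o\big(N(\log\log N/\log N)^{3/2}\big)$. The constants depend on the mixture, and an example shows that $m^2/N$ cannot be improved uniformly over all mixtures.

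## 1 Introduction

Since the work of Fellegi and Sunter (1969), a linkage has been judged by its rates of false positives and false negatives. One way to measure these rates without labelled pairs is to count, for each record of one file, the records of the other file that resemble it (Blakely and Salmond, 2002). Dasylva et al. (2019) call them *neighbours*. They model their number by a finite mixture of Bernoulli–Poisson convolutions, whose parameters determine the error rates.

Inference in this model must deal with the dependence of the counts. Theorem 2 of Dasylva et al. (2019) does so for all statistics at once: any statistic of $m$ sampled counts behaves as it would under independence, up to an error $O(m^2/N)$. This covers even irregular procedures, such as the likelihood ratio test for the number of components. The price is that almost all the data are discarded. The recommended sample size is of order $N^{2/5}$, and the empirical study uses 895 of 23.9 million counts.

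Later work treats particular procedures. Dasylva and Goussanou (2022) prove the consistency of the composite likelihood estimator based on all the counts, and Dasylva, Goussanou and Nambeu (2024) extend it to sources with undercoverage. Dasylva and Goussanou (2024) account for the correlation when testing the fit of the model. To our knowledge, the guarantee for arbitrary statistics has been neither improved nor shown to be sharp.

We extend this guarantee to samples of nearly linear size, and we prove a matching lower bound for blocking keys. In particular, a fixed fraction of the counts from a blocking key cannot be treated as independent, however small the fraction.

The closest general results have a different order. Diaconis and Freedman (1980) show that $m$ out of $N$ exchangeable variables are within $O(m^2/N)$ of a *mixture* of product laws, and within $O(m/N)$ when the alphabet is fixed and finite. Han and Niles-Weed (2024) obtain the latter order for variables observed through a sufficiently noisy channel. A recent preprint on subsamples under network dependence also obtains a total variation bound of order $m/N$ (arXiv:2612.49079, Theorem 4.14). Our lower bound rules out that order for neighbour counts. Our upper bound needs no bounded dependency graph, since the assumptions allow about $\sqrt N$ records to share a neighbour. Its proof uses the urn bound of Diaconis and Freedman, the orthogonality method of Hoeffding (1948), and a resampling in the spirit of the size-bias couplings of Goldstein and Rinott (1996).

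Section 2 sets out the notation and the assumptions. Section 3 states the results and their consequences for inference. Section 4 concludes. The supplementary material contains the proofs.

## 2 Notation and assumptions

*Notation*: Individual $i=1,\dots,N$ has a record $v_i$ in the first register and a record $v_i'$ in the second, both in a finite set $\mathcal V_N$. The pairs $Z_i=(v_i,v_i')$ are independent and identically distributed (iid). The counts do not depend on the order of the second register, so we omit the unknown permutation.

*Neighbourhoods*: Each value $v$ has a neighbourhood $\mathcal B(v)\subset\mathcal V_N$ that contains it. Put $B_i=\mathcal B(v_i)$ and
$$n_i=\sum_{j=1}^N I(v_j'\in B_i).$$
For $v$ in the support of $v_1$, let
$$p(v)=P(v_1'\in\mathcal B(v)\mid v_1=v),\qquad \lambda(v)=(N-1)P(v_1'\in\mathcal B(v)).$$
Let $F$ be the law of $(p(v_1),\lambda(v_1))$, and let $\lambda_*$ be the largest value of $\lambda(v)$.

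*Assumptions*: For positive constants $\delta,\Lambda,\alpha$, we use the following conditions.

- **A1.** $p(v)\ge\delta$ and $\lambda(v)\le\Lambda$ on the support of $v_1$.
- **A2.** $(N-1)P(B_1\cap B_2\ne\emptyset)\le\Lambda$.
- **A3.** $\lambda_*\ge\alpha$ and $P(\lambda(v_1)=\lambda_*)\ge\alpha$. Moreover, $E[1-p(v_1)]$ is either zero or at least $\alpha$.

Dasylva et al. (2019) call a problem *proper* if A1 holds and $F$ does not depend on $N$. For their finite mixtures, A3 then holds automatically with some $\alpha$ determined by $F$. Their Theorem 2 adds A2 and one further condition, which we do not need.

*Blocking keys*: We speak of a blocking key when $\mathcal V_N$ is partitioned into blocks and $\mathcal B(v)$ is the block of $v$. Both the simulations and the empirical study of Dasylva et al. (2019) use neighbourhoods of this kind. The simplest example satisfying A1–A3 has $v_i=v_i'$ uniform on $N-1$ values and $\mathcal B(v)=\{v\}$.

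*Distance from independence*: Let $q$ be the law of the sum of independent Bernoulli$(p)$ and Poisson$(\lambda)$ variables, mixed over $(p,\lambda)\sim F$. With $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define
$$d_m=\mathrm{TV}\big(\mathcal L(n_1,\dots,n_m),\,q^{\otimes m}\big),\qquad \ell_m=\frac{\log m}{\log\log m}.$$
The distance $d_m$ is nondecreasing in $m$. Dasylva et al. bound the difference between the two characteristic functions of an arbitrary statistic. The supremum of that difference over all statistics is $2d_m$, so the two formulations are equivalent.

Throughout, $c$ and $C$ are positive constants that depend only on $\delta,\Lambda,\alpha$ and may change from line to line.

## 3 Asymptotic independence

### 3.1 Upper and lower bounds

**Theorem 1.** *Under A1–A3,*
$$d_m\le C\,\frac{m\,\ell_m^{3/2}}{N},\qquad 3\le m\le N.$$

**Theorem 2.** *Suppose that A1–A3 hold and that the neighbourhoods come from a blocking key. There is an $m_0$, depending only on $\delta,\Lambda,\alpha$, such that*
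$$d_m\ge c\min\left\{1,\frac{m\,\ell_m^{3/2}}{N}\right\},\qquad m_0\le m\le N.$$
*Moreover, $d_m\to1$ along any sequence of such problems, with fixed $\delta,\Lambda,\alpha$, in which $m\ell_m^{3/2}/N\to\infty$.*

*Origin of the exponent*: Informally, a record with $k$ neighbours shares its block with a number of records of order $k$, and these all have the same count. This inflates the variance of the sample frequency of $k$ by a relative amount of order $km/N$. The sample contains about $\ell_m$ distinct values of $k$. Their effects add in quadrature, which gives $(m/N)\big(\sum_{k\le\ell_m}k^2\big)^{1/2}$. Theorem 1 shows that no other system of neighbourhoods allowed by A1–A3 does worse.

The next result shows that the constant in Theorem 1 must depend on the mixture. In this example $F$ varies with $N$.

**Theorem 3.** *For every large $N$, there is a linkage problem satisfying A1 and A2 with $\delta=1$ and $\Lambda=2$ such that $d_m\ge c\min\{1,m^2/N\}$ for $2\le m\le N$. Here $c$ is an absolute constant.*

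### 3.2 Consequences for inference

**Corollary 1.** *Consider a sequence of problems satisfying A1–A3 with fixed constants. If $m_N=o(N/\ell_N^{3/2})$, then $d_{m_N}\to0$. Hence every statistic that converges in distribution under iid sampling from $q$ has the same limit when computed from $n_1,\dots,n_{m_N}$. For blocking keys, the condition on $m_N$ is also necessary for $d_{m_N}\to0$.*

*Tests and confidence intervals*: The rejection probability of any test, and the coverage of any interval, differ from their values under iid sampling by at most $d_m$. This includes randomized procedures such as the bootstrap.

*Sample size*: Dasylva et al. (2019) choose $m$ by balancing the dependence error against an error $m^{-1/2}$ in the normal approximation. They obtain $m\asymp N^{2/5}$ and a total error $O(N^{-1/5})$. Under A1–A3, the same balance now gives $m\asymp N^{2/3}/\ell_N$ and a total error $O(N^{-1/3}\ell_N^{1/2})$.

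## 4 Conclusion

Under A1–A3, the approximation by independent counts remains valid for $m=o(N/\ell_N^{3/2})$. For blocking keys, this range is exact.

The lower bound concerns the worst statistic. It does not imply that a given estimator fails beyond the threshold, and it is compatible with the known consistency of the composite likelihood estimator. We have not evaluated the constants, so the results give orders of magnitude rather than numerical sample sizes. The limit of $d_m$ at the threshold is left open, as is the extension to registers with duplicates or undercoverage.

## SUPPLEMENTARY MATERIAL

Sections 5 to 8 prove Theorems 1 to 3 and Corollary 1, in this order.

## 5 Proof of Theorem 1

Lemma 1 reduces the problem to sampling with replacement. Lemmas 2 to 4 control the dependence of the counts. Lemma 5 controls the sensitivity of a test to their empirical law.

By monotonicity, and by enlarging $C$, we may assume that $m$, and hence $N$, exceeds a large constant. Put $\varepsilon=m/N$. Let $\mu$ be the law of $n_1$, let $\hat\mu$ be the empirical law of $n_1,\dots,n_N$, and let $Q_m=E[\hat\mu^{\otimes m}]$. If $E[1-p(v_1)]=0$, no count is ever zero, and we delete the index $0$ throughout.

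The inequality $\mathrm{TV}(\mathrm{Binomial}(n,u),\mathrm{Poisson}(nu))\le nu^2$ (Le Cam, 1960) gives $\mathrm{TV}(\mu,q)\le\Lambda^2/(N-1)$. Thus
$$\mathrm{TV}(\mu^{\otimes m},q^{\otimes m})\le C\varepsilon.\tag{1}$$

*Weights*: Define
$$a_0=1,\qquad a_k=\min\left\{1,\frac{\lambda_*^{k-1}}{(k-1)!}\right\}\quad(k\ge1).$$
This sequence is nonincreasing, with $a_{k-1}\le Cka_k$ and $a_k\le C2^{l-k}a_l$ for $k\ge l$. Let $K$ be the largest $k$ with $ma_k\ge1$. Stirling's formula gives $K\asymp\ell_m$. Define the nondecreasing weights
$$w_k=w(k)=\min\{1,(ma_k)^{-1/2}\}.$$
The geometric decay of $a_k$ gives $\sum_{k\le K}w_k^2\le C$.

Let $U\sim\mathrm{Binomial}(N-1,\lambda_*/(N-1))$. A union bound gives $P(1+U\ge k)\le a_k$. By A1 and A3, $\mu_k\ge\alpha\delta P(U=k-1)$ for $k\ge1$, and $\mu_0\ge c$ if the index $0$ is present. Hence
$$ca_k\le\mu_k\le a_k,\qquad k\le K.\tag{2}$$
For $r=1,2,3$ we also have
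$$P(r+U\ge k)\le C(k+1)^{r-1}a_k,\qquad E\,w(r+U)\le\frac C{\sqrt m},\qquad E\,w(r+U)^2\le\frac{CK^r}m.\tag{3}$$
The first bound uses $a_{k-1}\le Cka_k$. The second follows by summing it against $(ma_k)^{-1/2}$. For the third, sum it against $(ma_k)^{-1}$ over $k\le K$, and bound the rest by $P(r+U>K)$, using $a_{K+1}<1/m$.

**Lemma 1.** $\mathrm{TV}(\mathcal L(n_1,\dots,n_m),Q_m)\le C\varepsilon K$.

*Proof*: By exchangeability, the two laws arise from drawing $m$ balls, without and with replacement, from an urn that holds the $N$ counts. For an urn with $h$ colours, the two sequences of colours are within $hm/N$ in total variation (Diaconis and Freedman, 1980, Theorem 4). Merge all the counts above $K$ into one colour, so that $h\le K+2$.

Suppose that the merged colour has $T$ balls and is drawn $R$ times. Given the sequence of colours, the two schemes differ by at most $R(R-1)/(2T)$, which bounds the chance of drawing one of these balls twice. Under sampling with replacement, its mean is at most $m^2E[T]/N^2\le m^2a_{K+1}/N\le\varepsilon$. Q.E.D.

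*Resampling*: Fix $r\in\{1,2\}$. Draw $Z_1,\dots,Z_r$, put $A=\bigcup_{i\le r}B_i$, and let $\kappa$ be the probability that a record of the second register falls in $A$. For each $j>r$, draw independently:

- two Bernoulli$(\kappa)$ variables $J_j,J_j^*$;
- two pairs $X_j,X_j^*$ from the law of $(v,v')$ given $v'\in A$;
- one pair $O_j$ from the law of $(v,v')$ given $v'\notin A$.

Set $Z_j=X_j$ if $J_j=1$, and $Z_j=O_j$ otherwise. Set $Z_j^*=X_j^*$ if $J_j^*=1$, and $Z_j^*=O_j$ otherwise. Draw $Z_1^*,\dots,Z_r^*$ afresh from the original law. Stars denote quantities computed from $Z^*$. The construction has three properties.

- **R1.** Both $Z$ and $Z^*$ have the law of the original population, and $Z^*$ is independent of $(Z_i,n_i)_{i\le r}$.
- **R2.** Given $(Z_i,Z_i^*)_{i\le r}$, the couples $(Z_j,Z_j^*)$, $j>r$, are independent. Each member has the original law, and $Z_j^*$ is independent of $(J_j,X_j)$. Also $Z_j=Z_j^*$ unless $v_j'$ or $v_j'^*$ lies in $A$.
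- **R3.** If $B$ is disjoint from $A$, the conditional probability that exactly one of $v_j',v_j'^*$ lies in $B$ is $2\kappa P(v'\in B)$. This is at most $C/N^2$ when $B$ is the neighbourhood of a record.

For $r=1$, define the events
$$\mathcal M=\{v_1'\in B_2,\ v_2'\in B_1\},$$
$$\mathcal A=\{B_1\cap B_2\ne\emptyset\}\cup\{v_2'\text{ or }v_2'^*\in B_1\}\cup\{v_1'\text{ or }v_1'^*\in B_2\}.$$
Both belong to $\mathcal G=\sigma(Z_1,Z_2,Z_1^*,Z_2^*)$. We have $\mathcal M\subset\mathcal A$, and $P(\mathcal A)\le C/N$ by A1 and A2. Given $\mathcal G$, each of $n_1,n_2,n_2^*$ is stochastically at most $2+U$.

**Lemma 2.** *Let $r=1$. For nonnegative nondecreasing $f$ and $g$,*
$$E\big[f(n_1)\{g(n_2)+g(n_2^*)\}\,I(\mathcal A^c,\,n_2\ne n_2^*)\big]\le\frac CN\,Ef(3+U)\,Eg(3+U).\tag{4}$$
*Moreover,*
$$E[w(n_1)w(n_2^*)I(\mathcal A)]+E[w(n_1)w(n_2)I(\mathcal A\setminus\mathcal M)]\le\frac{CK^{3/2}}{mN}.\tag{5}$$

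*Proof*: On $\mathcal A^c$ we have $Z_2=Z_2^*$, and individuals 1 and 2 contribute equally to $n_2$ and $n_2^*$. Thus $n_2\ne n_2^*$ requires some $j\ge3$ for which exactly one of $v_j',v_j'^*$ lies in $B_2$. By R3, this has conditional probability at most $C/N^2$ for each $j$.

Condition also on $(Z_j,Z_j^*)$. Then $n_1\le3+U_1$, $n_2\le3+U_2$ and $n_2^*\le3+U_2^*$, where $U_1,U_2,U_2^*$ count the other $N-3$ individuals. Each is stochastically at most $U$. By R2, $U_1$ and $U_2^*$ are independent. Since $B_1$ and $B_2$ are disjoint, $U_2$ given $U_1$ is binomial with $N-3-U_1$ trials and a fixed success probability. Nondecreasing functions of $U_1$ and $U_2$ therefore have nonpositive covariance. Summing over $j$ gives (4).

Given $\mathcal G$, the counts $n_1$ and $n_2^*$ are independent. By (3), the first term of (5) is at most $C/(mN)$. On $\mathcal A\setminus\mathcal M$, one of $n_1,n_2$ is conditionally dominated by $1+U$ and the other by $2+U$. Cauchy–Schwarz and (3) bound the second term by $(C/N)(K/m)^{1/2}(K^2/m)^{1/2}$. Q.E.D.

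**Lemma 3.** *Let $H_k=N\hat\mu_k$ and $H_k^U=\#\{i:n_i=k,\ v_i'\notin B_i\}$. Then*
$$\mathrm{Var}(H_k)\le C(k+1)Na_k,\qquad \mathrm{Var}(H_k^U)\le CNa_k.$$

*Proof*: Write either variable as a sum of indicators $\sum_i\zeta_i$, where $E\zeta_1\le a_k$. Take $r=1$. By R1,
$$\mathrm{Cov}(\zeta_1,\zeta_2)=E[\zeta_1(\zeta_2-\zeta_2^*)]\le E[\zeta_1I(\mathcal A)]+P(n_1\ge k,\,n_2\ge k,\,\mathcal A^c,\,n_2\ne n_2^*).$$
By (3) and (4), the last term is at most $C(k+1)^4a_k^2/N\le Ca_k/N$. The first term is at most $(C/N)P(2+U\ge k)$ for $H_k$, and at most $(C/N)P(1+U\ge k)$ for $H_k^U$. Apply (3). Q.E.D.

**Lemma 4.** *For $r=1$ or $r=2$, let $R=\#\{i:n_i\ne n_i^*\}$. Then*
$$E[I(\mathcal M)\,w(n_1)w(n_2)\,R]\le\frac{CK^3}{mN}.$$

*Proof*: By Cauchy–Schwarz and (3), the indices $i=1,2$ contribute at most $CK^2/(mN)$. By symmetry, it suffices to bound the contribution of $i=3$ by $CK^3/(mN^2)$. Put
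$$\mathcal A_3=\{B_3\cap(B_1\cup B_2)\ne\emptyset\}\cup\{v_3'\text{ or }v_3'^*\in B_1\cup B_2\}\cup\{v_1'^*\text{ or }v_2'^*\in B_3\}.$$

We first check that $P(\mathcal M\cap\mathcal A_3)\le C/N^2$. Conditioning on $Z_1,Z_3$ gives $P(v_2'\in B_1,\ B_3\cap B_1\ne\emptyset)\le C/N^2$, and the same holds with 1 and 2 exchanged. Given $Z_1,Z_2$, the second event in $\mathcal A_3$ has probability at most $C/N$. Finally, each of $Z_1^*,Z_2^*$ is independent of $(I(\mathcal M),Z_3)$, which handles the third event. For $Z_2^*$ with $r=1$, this independence holds because $\mathcal M$ is determined by $(Z_1,J_2,X_2)$.

Given $(Z_j,Z_j^*)_{j\le3}$, both $n_1$ and $n_2$ are dominated by $3+U$. So $\mathcal M\cap\mathcal A_3$ contributes at most $CK^3/(mN^2)$.

On $\mathcal M\setminus\mathcal A_3$ we have $Z_3=Z_3^*$, and none of $v_1',v_2',v_1'^*,v_2'^*$ lies in $B_3$. Thus $n_3\ne n_3^*$ requires some $j\ge4$ for which exactly one of $v_j',v_j'^*$ lies in $B_3$. By R3, this has conditional probability at most $C/N^2$. Here $v_3'\notin B_1\cup B_2$, so $n_1$ and $n_2$ are still dominated by $3+U$ after conditioning on $(Z_j,Z_j^*)$. Summing over $j$, and using $P(\mathcal M)\le C/N$, again gives $CK^3/(mN^2)$. Q.E.D.

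Let $\varphi$ be a symmetric function of $m$ counts with values in $[0,1]$. For a probability vector $P$ on the possible counts, put $\Phi(P)=\int\varphi\,dP^{\otimes m}$. Let $e_k$ be the point mass at $k$, let $\partial_k$ be the derivative in the direction $e_k-e_1$, and put $D_k=\partial_k/(mw_k)$.

**Lemma 5.** *There is a smooth $\Psi$ with $\Psi(\mu)=\Phi(\mu)$ and $|E\Psi(\hat\mu)-E\Phi(\hat\mu)|\le C\varepsilon K$ such that, at every probability vector and for all $j,k,l$,*
$$|D_kD_l\Psi|+|D_jD_kD_l\Psi|\le C,\qquad\sum_{k,l\le K}(D_kD_l\Psi)^2\le C.\tag{6}$$

*Proof*: Suppose first that $P_k\ge\mu_k/2$ for all $k\le K$. For such $k$, let $g_k$ be the density of $\sqrt{a_k}\,(e_k-e_1)$ with respect to $P$. It has mean zero under $P$. By (2) and $\sum_k a_k\le C$,
$$E_P\Big(\sum_{k\le K}b_kg_k\Big)^2=\sum_{k\le K,\,k\ne1}\frac{b_k^2a_k}{P_k}+\frac1{P_1}\Big(\sum_{k\le K,\,k\ne1}b_k\sqrt{a_k}\Big)^2\le C\sum_{k\le K}b_k^2.\tag{7}$$
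For $r\le3$, indices $k_1,\dots,k_r\le K$, and $Y_1,\dots,Y_m$ iid from $P$, differentiation gives
$$D_{k_1}\cdots D_{k_r}\Phi(P)=m^{-r/2}E\Big[\varphi(Y)\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{t=1}^rg_{k_t}(Y_{i_t})\Big].$$
Take a linear combination with coefficients $b_{k_1\dots k_r}$ of unit Euclidean norm. By (7), applied in each coordinate, the resulting kernel has second moment at most $C$. Terms with different sets $\{i_1,\dots,i_r\}$ are orthogonal, so their sum has second moment at most $Cm^r$. Cauchy–Schwarz and duality give
$$\sum_{k_1,\dots,k_r\le K}(D_{k_1}\cdots D_{k_r}\Phi)^2\le C.\tag{8}$$
For $k>K$ we have $D_k\Phi=\int\{\varphi(k,\cdot)-\varphi(1,\cdot)\}\,dP^{\otimes(m-1)}$. This is a difference of two functions of the same form as $\Phi$, with one argument fewer. Applying the preceding argument to them shows that all $D$-derivatives of $\Phi$ of order at most three are bounded by $C$.

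Now put
$$S(P)=\sum_{k\le K}(P_k/\mu_k-1)^2,\qquad \Psi=\chi(S)\,\Phi,$$
where $\chi$ is a fixed smooth function into $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/8,\infty)$. Where $S\le1/8$, the above bounds on $\Phi$ apply. There, all $D_kS$ and $D_kD_lS$ are bounded, and for $k,l\le K$ they are $O(w_k)$ and $O(w_kw_l)$ respectively. The product rule, (8) and $\sum_{k\le K}w_k^2\le C$ give (6). Finally, by Lemma 3,
$$|E\Psi(\hat\mu)-E\Phi(\hat\mu)|\le16\,ES(\hat\mu)\le C\sum_{k\le K}\frac{k+1}{Na_k}\le C\varepsilon K.$$
Q.E.D.

*End of the proof*: Use the resampling with $r=1$. Put $\hat\mu_s=\mu+s(\hat\mu-\mu)$, and define $\hat\mu_s^*$ likewise. Exchangeability and R1 give
$$E\Psi(\hat\mu)-\Psi(\mu)=\int_0^1E\big[\partial_{n_1}\Psi(\hat\mu_s)-\partial_{n_1}\Psi(\hat\mu_s^*)\big]\,ds=\int_0^1\frac sN\sum_{i=1}^NE\big[\Gamma(n_1,n_i)-\Gamma(n_1,n_i^*)\big]\,ds,$$
where $\Gamma(k,l)$ is the average of $\partial_k\partial_l\Psi$ over the segment from $\hat\mu_s^*$ to $\hat\mu_s$. By (6), $|\Gamma(k,l)|\le Cm^2w_kw_l$.

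By (3), the term $i=1$ contributes at most $C\varepsilon K$. The other $N-1$ expectations are equal, and Lemma 2 shows that each is
$$E[I(\mathcal M)\Gamma(n_1,n_2)]+O(\varepsilon K^{3/2}).$$

Let $Z^\circ$ be the population resampled with $r=2$, taken conditionally independent of $Z^*$ given $Z$. Put $\Gamma^\circ(k,l)=\partial_k\partial_l\Psi(\hat\mu_s^\circ)$. Let $R^*$ and $R^\circ$ be the numbers of counts changed by the two resamplings. The bound on third derivatives, with $w_j\le1$, gives
$$|\Gamma(k,l)-\Gamma^\circ(k,l)|\le Cm^3w_kw_l\,(R^*+R^\circ)/N.$$
By Lemma 4, replacing $\Gamma$ with $\Gamma^\circ$ costs at most $C\varepsilon^2K^3$. By R1,
$$E[I(\mathcal M)\Gamma^\circ(n_1,n_2)]=\sum_{k,l}\gamma_{kl}\,E\Gamma^\circ(k,l),\qquad\gamma_{kl}=P(\mathcal M,\,n_1=k,\,n_2=l).$$

From (3), $P(\mathcal M,\,n_i\ge k)\le C(k+1)a_k/N$ for $i=1,2$. Hence the terms with $\max(k,l)>K$ total at most $Cm^2Ka_{K+1}/N\le C\varepsilon K$. For $k,l\le K$, the same bound gives
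$$\gamma_{kl}^2w_k^2w_l^2\le\frac{CK^2}{m^2N^2}\,2^{-|k-l|}.$$
By Cauchy–Schwarz and the second bound in (6), these terms total at most
$$Cm^2\Big(\sum_{k,l\le K}\gamma_{kl}^2w_k^2w_l^2\Big)^{1/2}\le C\varepsilon K^{3/2}.$$

Together with Lemma 5, this proves $|E\Phi(\hat\mu)-\Phi(\mu)|\le C(\varepsilon K^{3/2}+\varepsilon^2K^3)$. Symmetric tests suffice for exchangeable laws, and a total variation distance is at most one. Therefore
$$\mathrm{TV}(Q_m,\mu^{\otimes m})\le Cm\ell_m^{3/2}/N.\tag{9}$$
This also holds trivially for $m>N$. Lemma 1, (1) and (9) prove the theorem. Q.E.D.

## 6 Proof of Theorem 2

We keep the notation of Section 5, with $m$ large. Lemma 6 shows that the frequency of a large count fluctuates more than it would under independence. We then turn each fluctuation into a biased coin, and combine the coins by Lemma 7.

For a random variable $X$, let $\mathcal Q(X;h)=\sup_yP(y\le X\le y+h)$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): for independent $X_i$ and $0<h\le h'$,
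$$\mathcal Q\Big(\sum_iX_i;h'\Big)\le C_0\,\frac{h'}h\Big(\sum_i\{1-\mathcal Q(X_i;h)\}\Big)^{-1/2},\tag{10}$$
where $C_0$ is absolute.

**Lemma 6.** *For $K/2\le k\le3K/4$ and $t>0$,*
$$P\big(|H_k-N\mu_k|\le t\sqrt{kNa_k}\big)\le C(t+K^{-1/4}).$$

*Proof*: In this range $Na_k\ge ma_k\ge c2^{K/4}$. Write $H_k=H_k^M+H_k^U$. By Lemma 3 and Chebyshev's inequality, $H_k^U$ is within $K^{-1/4}\sqrt{kNa_k}$ of its mean, except with probability at most $CK^{-1/2}$. It thus suffices to prove
$$\mathcal Q(H_k^M;h')\le C(t+K^{-1/4}),\qquad h'=2(t+K^{-1/4})\sqrt{kNa_k}.\tag{11}$$
Summing over the blocks $b$, we have
$$H_k^M=\sum_b\#\{j:v_j\in b,\ v_j'\in b\}\;I\big(\#\{j:v_j'\in b\}=k\big).$$

Put $\rho=\alpha\delta/2$. Call a block *good* if $P(v_1'\in b)=\lambda_*/(N-1)$ and $P(v_1\in b\mid v_1'\in b)\ge\rho$. By A1 and A3, the blocks with the first property satisfy $\sum_bP(v_1\in b,\,v_1'\in b)\ge2\rho$. Those that lack the second property contribute at most $\rho$. Hence there are at least $\rho(N-1)/\lambda_*$ good blocks. Arrange them in at least $cN$ disjoint pairs.

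Let $T$ be the number of pairs that receive exactly $k$ records of the second register. With $u=2\lambda_*/(N-1)$, a given pair does so with probability
$$\beta=\binom Nku^k(1-u)^{N-k}\ge c\,2^ka_k/k.$$
By the multinomial formula and $1-2u\le(1-u)^2$, two given pairs both do so with probability at most $\beta^2(1-u)^{-2k}$. Thus $\mathrm{Var}(T)/(ET)^2\le1/ET+Ck/N$. It follows that $T\ge cN2^ka_k/k$, except with probability at most $CK^{-1/4}$.

Now condition on the pair, if any, that contains each $v_j'$. The individuals remain independent. So the contributions of the pairs to $H_k^M$, and the total contribution of all other blocks, are independent.

Consider a pair with exactly $k$ records. Each record falls in either block with probability $1/2$, and the contribution is zero unless all fall in the same block. It is therefore zero with probability at least $1/2$. It is at least $\rho k/2$ with probability at least
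$$2^{1-k}P(\mathrm{Binomial}(k,\rho)\ge\rho k/2)\ge2^{-k}.$$
Its concentration function at $h=\rho k/4$ is thus at most $1-2^{-k}$. For large $m$ we have $h\le h'$. When $T\ge cN2^ka_k/k$, inequality (10) bounds the conditional concentration function of $H_k^M$ by
$$\frac{Ch'}{k\sqrt{Na_k/k}}\le C(t+K^{-1/4}).$$
This proves (11). Q.E.D.

**Lemma 7.** *Let $L$ be odd, and let $\xi_1,\dots,\xi_L$ be independent Bernoulli variables with means $1/2+\eta_k$, where $\eta_k\ge0$. Then*
$$P\Big(\sum_k\xi_k>L/2\Big)\ge\frac12+c\min\Big\{1,L^{-1/2}\sum_k\eta_k\Big\}.$$

*Proof*: By monotonicity we may assume $2\sum_k\eta_k\le\sqrt L$. Force $\xi_k$ to equal one with probability $2\eta_k$, and otherwise toss a fair coin. Let $J$ be the number of forced variables.

Given $J=j$, a majority has probability $\frac12+\frac12P(|V|<j)$, where $V$ is a sum of $L-j$ fair signs. By Stirling's formula, this is at least $\frac12+c\min\{1,j/\sqrt L\}$.

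For $X=J/\sqrt L$ we have $EX\le1$ and $EX^2\le EX/\sqrt L+(EX)^2\le2EX$. Since $\min\{1,X\}\ge X-X^2/4$, we obtain $E\min\{1,X\}\ge EX/2$. Q.E.D.

*End of the proof*: Put $x=\varepsilon K^{3/2}$. At $m_1=\lfloor N/\ell_N^{5/4}\rfloor$ we have $x\asymp\ell_N^{1/4}\to\infty$. Since $d_m$ is nondecreasing, it suffices to prove both assertions for $m\le m_1$. In that range,
$$\varepsilon K\le CK^{-1/4}\min\{1,x\}.\tag{12}$$

Draw $M\sim\mathrm{Poisson}(m/2)$. Then draw $M$ values with replacement, either from $\hat\mu$ or from $\mu$. Let $\Delta$ be the total variation distance between these two experiments. By monotonicity in the sample size, (9), Lemma 1 and (1),
$$\Delta\le\mathrm{TV}(Q_m,\mu^{\otimes m})+\frac CNE[M^2I(M>m)]\le d_m+C\varepsilon K.\tag{13}$$
In the first experiment, the sample frequencies $W_k$ are independent Poisson$(m\hat\mu_k/2)$ variables given $\hat\mu$. The second experiment is obtained by replacing $\hat\mu$ with $\mu$.

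Choose an odd number $L\asymp K$ of indices in $[K/2,3K/4]$. For each of them, put
$$r_k=\lfloor m\mu_k/4\rfloor\ge1,\qquad\theta_k=\frac{2r_k}{m\mu_k}\le\frac12,\qquad f_k(j)=\sqrt{r_k}\,P(\mathrm{Binomial}(j,\theta_k)=r_k).$$
We have $0\le f_k\le1$. Indeed, Binomial$(j,\theta_k)$ is a mixture of Binomial$(j',1/2)$ laws, each of which gives $r_k$ a probability at most $\binom{2r_k}{r_k}4^{-r_k}\le r_k^{-1/2}$. With $y_k=\hat\mu_k/\mu_k$, Poisson thinning gives
$$E[f_k(W_k)\mid\hat\mu]=b_k\,e^{-r_k(y_k-1-\log y_k)},\qquad b_k=\frac{r_k^{\,r_k+1/2}e^{-r_k}}{r_k!}\in[1/e,1].$$

Given the sample, toss independent coins $\xi_k$ with success probabilities $\frac12+\frac12\{b_k-f_k(W_k)\}$. In the second experiment they are independent and fair. In the first they are independent given $\hat\mu$, with means $\frac12+\eta_k$. Since $y-1-\log y\ge c\min\{1,(y-1)^2\}$, and by (2),
$$\eta_k\ge c\min\{1,r_k(y_k-1)^2\}\ge c\min\Big\{1,\frac{\varepsilon(H_k-N\mu_k)^2}{Na_k}\Big\}\ge0.$$

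Let $0<t\le1$. By Lemma 6 and Markov's inequality, with probability at least $1-C(t+K^{-1/4})$, at least half of the chosen indices satisfy $|H_k-N\mu_k|>t\sqrt{kNa_k}$. Because $\varepsilon K\le1$ by (12), on this event
$$L^{-1/2}\sum_k\eta_k\ge c_1t^2x,\tag{14}$$
for a constant $c_1>0$.

Take $t$ to be a small constant, so that (14) has probability at least $1/2$. A majority of successes has probability exactly $1/2$ in the second experiment. By Lemma 7, it has probability at least $1/2+c\min\{1,x\}$ in the first. Thus $\Delta\ge c\min\{1,x\}$, and (12) and (13) give the first assertion for large $m$.

If $x\to\infty$, take $t=x^{-1/4}$ and consider the event $\sum_k\xi_k\ge L/2+c_1\sqrt{xL}/2$. The conditional variance of the sum is at most $L/4$. By Chebyshev's inequality and (14), the probability of this event tends to one in the first experiment and to zero in the second. Hence $\Delta\to1$, and (12) and (13) give $d_m\to1$. Q.E.D.

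## 7 Proof of Theorem 3

Let $\mathcal V_N$ be the disjoint union of $\{0\}$ and two sets $S,S'$ of size $N^4$. Take $v_i'=v_i$, with $P(v_i=0)=1/N$ and $P(v_i\in S)=N^{-1/2}$. The remaining mass is on $S'$, and the law is uniform within each set. Put $\mathcal B(v)=\{v,0\}$ for $v\in S$, and $\mathcal B(v)=\{v\}$ otherwise. Then $p=1$ and $\lambda\le1$. For large $N$,
$$P(B_1\cap B_2\ne\emptyset)\le(N^{-1/2}+N^{-1})^2+N^{-4}\le2/N,$$
so A1 and A2 hold.

With probability at least $1-N^{-2}$, no nonzero value occurs twice in the first register. Every count then equals $1$, $Y$ or $Y+1$, where $Y=\#\{j:v_j=0\}$. In that case the sample cannot contain both a 2 and a 4.

Under $q$, each of these two values has probability at least $cN^{-1/2}$. So under $q^{\otimes m}$, the first $\lfloor m/2\rfloor$ observations contain a 2 and the others contain a 4 with probability at least $c\min\{1,m^2/N\}$. Subtracting $N^{-2}$ proves the theorem. Q.E.D.

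## 8 Proof of Corollary 1

By monotonicity we may assume $m_N\ge3$. For $m\le\sqrt N$, both $m\ell_m^{3/2}/N$ and $m\ell_N^{3/2}/N$ tend to zero uniformly. For $\sqrt N\le m\le N$, they are of the same order. Sufficiency therefore follows from Theorem 1, and necessity from Theorem 2. The laws of any statistic under the two sampling schemes are within $d_{m_N}$ in total variation, so they have the same limits. Q.E.D.

## References

Blakely, T. and Salmond, C. (2002). Probabilistic record linkage and a method to calculate the positive predictive value. *International Journal of Epidemiology* 31, 1246–1252.

Dasylva, A. and Goussanou, A. (2022). On the consistent estimation of linkage errors without training data. *Japanese Journal of Statistics and Data Science* 5.

Dasylva, A. and Goussanou, A. (2024). Making statistical inferences about linkage errors. *Japanese Journal of Statistics and Data Science* 7.

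Dasylva, A., Goussanou, A., Ajavon, D. and Abousaleh, H. (2019). Revisiting the probabilistic method of record linkage. arXiv:1911.01874.

Dasylva, A., Goussanou, A. and Nambeu, C.-O. (2024). Models of linkage error for capture-recapture estimation without clerical reviews. *Survey Methodology* 50(2). arXiv:2403.11438.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability* 8, 745–764.

Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. *Journal of the American Statistical Association* 64, 1183–1210.

Goldstein, L. and Rinott, Y. (1996). Multivariate normal approximations by Stein's method and size bias couplings. *Journal of Applied Probability* 33, 1–17.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

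Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10, 1181–1197.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications* 6, 94–97.

*Sharp rates for the asymptotic independence of subsamples under network dependence.* Preprint, arXiv:2612.49079.
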